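# A real-valued number of sessions gives a short proof that a two-variable linear program solves the linear-quadratic fractionation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saberian, Ghate, and Kim showed that the linear-quadratic fractionation problem with several organs-at-risk, a nonconvex quadratic program, reduces to a linear program in two variables. We give a short, self-contained proof for positive model parameters and $N\ge2$ sessions. We describe a schedule by a real-valued number of sessions and a dose per session. The two problems then differ only in which of these quantities is bounded, and the monotonicity of one function shows that their optimal solutions agree. We also correct two side claims in the preprint statement of the theorem, which are false without further conditions.

**Keywords:** Radiotherapy fractionation; linear-quadratic model; exact linear reformulation.

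## 1 Background and motivation

A course of radiotherapy delivers doses $\vec d=(d_1,\ldots,d_N)$ to a tumor over $N$ sessions. Each organ-at-risk (OAR) $m\in\mathcal M=\{1,\ldots,M\}$ receives a proportion $s_m$ of every dose. Under the linear-quadratic (LQ) model [7], the most effective tolerable schedule solves

$$\text{(OPTFRAC)}\qquad \max_{\vec d\ge0}\ \ \alpha_0\sum_{t=1}^N d_t+\beta_0\sum_{t=1}^N d_t^2$$

$$\text{subject to}\quad s_m\sum_{t=1}^N d_t+\rho_ms_m^2\sum_{t=1}^N d_t^2\le \mathrm{BED}_m,\quad m\in\mathcal M.$$

The parameters $\alpha_0,\beta_0$ describe the tumor's response, $\rho_m$ is the $\beta/\alpha$ ratio of OAR $m$, and $\mathrm{BED}_m$ is the biologically effective dose that this OAR tolerates. Throughout, these parameters and the $s_m$ are positive, $M\ge1$, and $N\ge2$.

The problem maximizes a convex function and so is nonconvex. It has been solved analytically for one OAR (see, for example, [5, 9]) and studied through optimality conditions for two [3]. Saberian, Ghate, and Kim [10] treated any number of OAR by passing to the variables $x=\sum_t d_t$ and $y=\sum_t d_t^2$. The attainable pairs are those with $\sqrt y\le x\le\sqrt{Ny}$. Their main step replaces these two nonlinear constraints by linear ones. This adds one region to the feasible set and removes another, and they argue from a figure and the slopes of the constraints that neither region holds an optimal solution. That is the only proof of the replacement known to us. Badri, Watanabe, and Leder [2] quote it in their work on uncertain parameters.

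Our proof does not compare the two feasible sets. It writes $(x,y)=(nr,nr^2)$, as though the schedule consisted of $n$ equal doses of size $r$, with $n$ real. The original problem bounds $n$, and the linear program bounds $r$. At an optimum of either problem, $r$ is the same strictly decreasing function of $n$, so the two sets of bounds say the same thing.

Several ingredients are not ours. The variables $x,y$, the linear program, and the theorem come from [10]. Biological equivalence between schedules is a classical topic [4], and $x^2/y$ is the effective sample size of survey statistics [8]. The closest earlier work is [2], which identifies $\lceil x^2/y\rceil$ as the least number of sessions needed and uses the curves $x^2=ny$, with $n$ real, to compare robust and nominal optima. Schedule (2) below has the form given in Theorem 3 of [2], and as we recall it also appears in [1]. Our contribution is to use $n$ and $r$ together as coordinates to prove the equivalence.

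All comparisons and corrections below refer to the February 7, 2015 preprint of [10]. We have not been able to consult its journal version or the textbook account in [6, Chapter 3].

## 2 Results

For every real $n>0$, let

$$b(n)=\min_{m\in\mathcal M}\frac{-1+\sqrt{1+4\rho_m\mathrm{BED}_m/n}}{2s_m\rho_m}.$$

This function is positive, continuous, and strictly decreasing to zero, because each of the finitely many terms in the minimum is. By the quadratic formula, for $n,r>0$,

$$n\,(s_mr+\rho_ms_m^2r^2)\le\mathrm{BED}_m\ \text{ for all } m\in\mathcal M\quad\Longleftrightarrow\quad r\le b(n).\tag{1}$$

With $\gamma^*=b(1)$ and $c^*=b(N)$, the linear program of [10] is

$$\text{(2VARLP)}\qquad \max_{x,y\ge0}\ \ \alpha_0x+\beta_0y$$

$$\text{subject to}\quad s_mx+\rho_ms_m^2y\le\mathrm{BED}_m,\ \ m\in\mathcal M,\qquad c^*x\le y\le\gamma^*x.$$

A *schedule* is a vector $\vec d\ge0$ in $\mathbb R^N$, and its *sums* are the pair $(\sum_t d_t,\sum_t d_t^2)$. A nonzero schedule is *single-dosage* if only one dose is positive, *equal-dosage* if all $N$ doses coincide, and *unequal multiple-dosage* otherwise.

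**Theorem 1.** *Let $N\ge2$ and let all parameters be positive. Both problems have optimal solutions, and a schedule is optimal to (OPTFRAC) if and only if its sums are optimal to (2VARLP). For each optimal solution $(x^*,y^*)$ of (2VARLP), exactly one of the following holds.*

1. *$x^*=\sqrt{y^*}$. The schedules with these sums are the $N$ single-dosage schedules with dose $\gamma^*$, and they are optimal.*

2. *$x^*=\sqrt{Ny^*}$. The only schedule with these sums is $d_1=\cdots=d_N=c^*$, and it is optimal.*

3. *$\sqrt{y^*}<x^*<\sqrt{Ny^*}$. Every schedule with these sums is optimal and unequal multiple-dosage. There are uncountably many if $N\ge3$, and exactly two if $N=2$. One of them is given by the following formula at $(x,y)=(x^*,y^*)$:*

$$d_1=\frac xN\bigl(1+(N-1)\theta\bigr),\qquad d_2=\cdots=d_N=\frac xN(1-\theta),\qquad \theta=\sqrt{\frac{Ny/x^2-1}{N-1}}.\tag{2}$$

*In case 3, a schedule with these sums and only two positive doses exists if and only if $(x^*)^2\le2y^*$. The two doses are then $\bigl(x^*\pm\sqrt{2y^*-(x^*)^2}\bigr)/2$.*

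*Conversely, if a single-dosage, equal-dosage, or unequal multiple-dosage schedule is optimal, then (2VARLP) has an optimal solution in case 1, 2, or 3, respectively.*

*Proof.* We discard the zero schedule and the point $(0,0)$, since the other feasible points have positive objective values. The sums of any remaining schedule, and any remaining feasible point of (2VARLP), have $x,y>0$. They can therefore be written uniquely as

$$(x,y)=(nr,\ nr^2),\qquad\text{where } n=x^2/y,\quad r=y/x.$$

*Step 1: a positive pair $(x,y)$ is the sums of a schedule if and only if $1\le n\le N$.* The sums of a schedule satisfy

$$x^2-y=2\sum_{i<j}d_id_j,\qquad Ny-x^2=\sum_{i<j}(d_i-d_j)^2.$$

Hence $1\le n\le N$, with $n=1$ exactly for single-dosage schedules and $n=N$ exactly for equal-dosage schedules. Conversely, if $1\le n\le N$, then $0\le\theta\le1$ in (2). The doses in (2) are then nonnegative, they add up to $x$, and their squares add up to $x^2(1+(N-1)\theta^2)/N=y$.

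*Step 2: the two problems have the same optimal pairs.* By (1) and Step 1, each problem maximizes $n(\alpha_0r+\beta_0r^2)$ over $n,r>0$, subject to $r\le b(n)$ and one side condition:

$$1\le n\le N\quad\text{in (OPTFRAC)},\qquad\qquad b(N)\le r\le b(1)\quad\text{in (2VARLP)}.$$

Given a feasible point with $r<b(n)$, increase the variable that the side condition does not mention until $r=b(n)$. This preserves feasibility and strictly increases the objective. Both problems may thus be restricted to the curve $r=b(n)$ without changing their optimal solutions. On this curve the two side conditions are equivalent, because $b$ is strictly decreasing. So both problems become

$$\max_{1\le n\le N}\ n\bigl(\alpha_0b(n)+\beta_0b(n)^2\bigr),\qquad r=b(n),\tag{3}$$

and the maximum is attained by continuity. This proves the first assertion.

*Step 3: the three cases.* Since $x^*=\sqrt{ny^*}$, the cases are $n=1$, $n=N$, and $1<n<N$. Step 1 matches them with the three types of schedule, which also gives the converse statement. In case 1 we have $r=b(1)$, so the total dose is $\gamma^*$. In case 2 we have $r=b(N)$, so the total dose is $Nc^*$.

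In case 3, the real vectors with sums $(x^*,y^*)$ form a sphere in the hyperplane $\sum_t d_t=x^*$. This sphere has dimension $N-2$ and squared radius $y^*-(x^*)^2/N>0$. It contains (2), whose entries are positive because $\theta<1$. If $N\ge3$, the uncountably many points of the sphere near (2) are therefore schedules. If $N=2$, the sphere consists of (2) and its reversal. Finally, Step 1 with $2$ in place of $N$ shows that two sessions suffice exactly when $n\le2$, and (2) then gives the two stated doses. □

**Remark 1.** *Case 3 of the preprint [10] asserts, without conditions, that the two-dose schedule is optimal and that there are uncountably many optimal schedules. The conditions in Theorem 1 cannot be dropped. Take $M=2$, $s_1=s_2=1$, $\rho_1=1$, $\rho_2=1/3$, $\alpha_0=2$, and $\beta_0=1$.*

*First let $N=3$, $\mathrm{BED}_1=10$, and $\mathrm{BED}_2=6$. The OAR constraints read $x+y\le10$ and $3x+y\le18$. Their average is $2x+y\le14$, with equality only at $(4,6)$, and the schedule $(2,1,1)$ has these sums. So $(4,6)$ is the unique optimal pair, and it falls in case 3. Since $2y^*-(x^*)^2=-4$, no two-dose schedule is optimal.*

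*Next let $N=2$, $\mathrm{BED}_1=8$, and $\mathrm{BED}_2=14/3$. The same reasoning gives the unique optimal pair $(3,5)$, again in case 3. The only optimal schedules are $(2,1)$ and $(1,2)$.*

The criteria in [10] for when only one type of schedule is optimal follow at once.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *All optimal schedules are single-dosage if and only if $(\gamma^*,(\gamma^*)^2)$ is the only optimal solution of (2VARLP).*
2. *The equal-dosage schedule with dose $c^*$ is the only optimal schedule if and only if $(Nc^*,N(c^*)^2)$ is the only optimal solution of (2VARLP).*
3. *All optimal schedules are unequal multiple-dosage if and only if every optimal solution of (2VARLP) falls in case 3.*

*Proof.* By Theorem 1, the optimal solutions of (2VARLP) are exactly the sums of the optimal schedules, and the sums determine the type of a schedule. □

## 3 Discussion

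The coordinates $(n,r)$ explain the two extra constraints of (2VARLP). The ratio $r=\sum_t d_t^2/\sum_t d_t$ is the dose-weighted mean dose per session. Once some OAR is at its tolerance, using between $1$ and $N$ effective sessions is the same as keeping this mean between $c^*$ and $\gamma^*$. The first requirement is nonlinear in $(x,y)$, while the second is linear.

The argument in [10] treats the added and removed regions separately, using the convexity of two parabolas, the slopes of the constraints, and the positions of corner points. Step 2 replaces all of this with the monotonicity of $b$. It handles both constraints and both directions of the equivalence together, and it never needs to locate an optimum. It does not use the linearity of the objective either. The two problems keep the same optimal pairs under any continuous objective in $(x,y)$ that strictly increases whenever $x$ and $y$ both do.

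The sufficient conditions discussed in [10] can also be read from the curve $r=b(n)$. On it, some OAR constraint is tight, so the objective in (3) equals

$$\min_{m\in\mathcal M}\ \frac{\mathrm{BED}_m}{s_m}\cdot\frac{\alpha_0+\beta_0r}{1+\rho_ms_mr},\qquad c^*\le r\le\gamma^*.$$

The $m$th term is nondecreasing in $r$ if $\alpha_0/\beta_0\le1/(\rho_ms_m)$, and nonincreasing if $\alpha_0/\beta_0\ge1/(\rho_ms_m)$. When the first inequality holds for every OAR, $r=\gamma^*$ is a maximizer and a single dose is optimal. When the second holds for every OAR, $r=c^*$ is a maximizer and $N$ equal doses are optimal.

Like the original proof, ours requires that a schedule enter the model only through its two sums. It does not cover incomplete repair between sessions or bounds on individual doses such as those in [5].
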